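# Thin Sets of Constraints Determine the Whole Boundary of the Region of Weighted Analytic Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal W$ be the region of weighted analytic centers of $q$ linear matrix inequalities in $n$ variables, whose feasible region $\mathcal R$ is nonempty and bounded. Jibrin and Swift proved that at each feasible boundary point of $\mathcal W$, at most $n$ of the boundary forces are positively linearly dependent. Their condition says nothing about infeasible boundary points, and it can hold throughout $\mathcal R$.

Call a nonempty set of constraints *thin* if its size is at most the number of independent linear forms on which its matrices depend. We prove that the entire boundary of $\mathcal W$ is exactly the closure of those repelling limits of thin sets which are not interior to $\mathcal W$. All repelling limits of thin sets lie in one algebraic hypersurface. We also give a necessary and sufficient test for boundary points. It is valid at every point of $\mathcal R$, and at every point of $\partial\mathcal R$ outside an algebraic set of codimension at least two.

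Jibrin and Swift suspected that repelling limits of exactly $n$ constraints approximate all infeasible boundary points. This is false for every $n\ge2$, and each of the sizes $1,\dots,n$ can be needed. It is true if $q\ge n$ and no constraint matrix is constant along a line.

*Key words and phrases:* Linear matrix inequalities, Weighted analytic center, Repelling limit, Positive linear dependence, Efficient set.

*2020 Mathematics Subject Classification.* 90C22, 90C29, 15A39, 14P10.

## 1. INTRODUCTION

Weighted analytic centers describe the paths followed by interior point methods. For linear inequalities with a bounded feasible region, every strictly feasible point is such a center. Pressman and Jibrin [13] showed that this fails for linear matrix inequalities (LMIs), and that the set of centers need not be convex. This raises the problem of locating its boundary.

Write $[q]=\{1,\dots,q\}$ and consider the system

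$$A^{(j)}(x):=A^{(j)}_0+\sum_{i=1}^n x_iA^{(j)}_i\succ0,\qquad j\in[q], \tag{1.1}$$

where the $A_i^{(j)}$ are real symmetric matrices of order $m_j$. Its solution set $\mathcal R$ is open and convex. We make one assumption, which is in force throughout.

**Assumption 1.** The set $\mathcal R$ is bounded and is not empty.

Put $p_j=\det A^{(j)}$, $\phi_j=-\log p_j$ and $\mathbb R_+=(0,\infty)$. For $\omega\in\mathbb R^q_+$, the function $\phi_\omega=\sum_j\omega_j\phi_j$ has a unique minimizer $x_{ac}(\omega)$ in $\mathcal R$, which depends analytically on $\omega$ ([13], [8]). These minimizers form the *region of weighted analytic centers* $\mathcal W$. The vectors $\mathbf F^{(j)}=\nabla p_j/p_j$ are the *boundary forces*. A point of $\partial\mathcal W$ is *feasible* if it lies in $\mathcal R$, and *infeasible* if it lies in $\partial\mathcal R$.

The main theorem of Jibrin and Swift [8, Theorem 5.8] places every feasible boundary point in the *frame* $\mathcal F$. This is the set of points of $\mathcal R$ at which some $n$ or fewer forces are positively linearly dependent. Their WF algorithm samples *repelling limits*, a notion taken from Caron, Greenberg and Holder [3]. It multiplies the weights of a set $J$ of exactly $n$ constraints by a large number $\mu$.

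Three matters remain unsettled in [8]. The frame can be all of $\mathcal R$. The theorem does not show that any boundary point is actually approached by repelling limits. Finally, infeasible boundary points are treated only heuristically, with the suspicion that the algorithm approximates all of them.

Related results come from multiobjective optimization, since $\mathcal W$ is the set of solutions of positively weighted sums of the objectives $\phi_j$. The closest is due to Ward [14]. For convex objectives, he showed that efficient points on the boundary of the efficient set are efficient for subproblems with at most $n$ objectives. Under further hypotheses, these subproblems determine the efficient set. Malivert and Boissard [9] and Plastria [12] obtained extensions to classes of quasiconvex objectives. Under nondegeneracy assumptions, Gebken, Peitz and Dellnitz [5] cover the edge of a Pareto critical set by subproblems whose size is the maximal rank of the full Jacobian. For strongly convex objectives, the weighted sum map extends to the closed simplex [7].

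In our setting the objectives are infinite on parts of $\partial\mathcal R$, and $x_{ac}$ need not extend continuously to the closed simplex [8, Example 4.1]. A subproblem may have many solutions, and one must find out which of them a repelling path selects. Even the limit of the semidefinite central path need not be the analytic center of the optimal face [6].

We replace the bound $|J|\le n$ by $|J|\le r(J)$, where $r(J)\le n$ is the rank of the linear part of the constraints in $J$. Nonempty sets satisfying this bound are called *thin*. Our main result, Theorem 5.9, states that

$$\partial\mathcal W=\overline{\{\text{repelling limits of thin sets}\}\setminus\operatorname{int}\mathcal W}.$$

It covers feasible and infeasible points, and it requires neither strict complementarity nor general position. Membership in $\operatorname{int}\mathcal W$ can be read from the forces (Proposition 5.2). Repelling limits of thin sets lie in an algebraic hypersurface, and every open set meeting $\partial\mathcal W$ is reached from an open set of weights.

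Theorem 5.7 gives a pointwise test for boundary points, valid on $\overline{\mathcal R}$ outside a subset of $\partial\mathcal R$ of dimension at most $n-2$. Example 4.1 disproves the suspicion of [8] for all $n\ge2$. Corollary 5.10 confirms it when $q\ge n$ and no constraint matrix is constant along a line.

To handle infeasible points, we first move to a nearby boundary point at which only one irreducible factor of the determinants vanishes. We then choose a thin set such that this factor is constant in every direction which the set leaves undetermined. In those directions the singular part of the barrier drops out.

## 2. BACKGROUND

For $s\in\mathbb R^n$ and $J\subseteq[q]$, define

$$D^{(j)}(s)=\sum_{i=1}^ns_iA_i^{(j)},\qquad L_j=\ker D^{(j)},\qquad L_J=\bigcap_{j\in J}L_j,\qquad r(J)=n-\dim L_J,$$

with $L_\emptyset=\mathbb R^n$. Let $\mathcal R_J\supseteq\mathcal R$ be the open convex set on which $A^{(j)}\succ0$ for all $j\in J$. The matrix $A^{(j)}$ is constant along $L_j$, so $\mathbf F^{(j)}(x)\in L_j^\perp$. Since $\mathcal R$ contains no line, $L_{[q]}=\{0\}$.

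**Lemma 2.1.** *If $s\notin L_j$, then $t\mapsto s\cdot\mathbf F^{(j)}(x+ts)$ is strictly decreasing on the interval where $A^{(j)}(x+ts)\succ0$. Moreover, there is $c>0$ such that*

$$s^T\nabla^2\phi_j(x)s\ge c\,\|D^{(j)}(s)\|_F^2\qquad(x\in\mathcal R,\ s\in\mathbb R^n,\ j\in[q]). \tag{2.1}$$

*Proof.* Let $A=A^{(j)}(x)\succ0$. The standard formula for the Hessian gives

$$s^T\nabla^2\phi_j(x)s=\|A^{-1/2}D^{(j)}(s)A^{-1/2}\|_F^2\ge\|D^{(j)}(s)\|_F^2/\|A\|^2 .$$

Both claims follow, since $\mathbf F^{(j)}=-\nabla\phi_j$ and $\|A^{(j)}\|$ is bounded on $\mathcal R$. □

A nonempty finite family of vectors is *positively dependent* if some combination with all coefficients positive is zero. A minimal such family is a *circuit*. Thus $x\in\mathcal R$ belongs to $\mathcal W$ exactly when its $q$ forces are positively dependent. The following facts are classical ([4], [10]).

**Lemma 2.2.** *Let $(v_j)_{j\in I}$ be a finite family in $\mathbb R^n$.*

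(a) *If $I\neq\emptyset$, the family is positively dependent if and only if every $s$ with $s\cdot v_j\ge0$ for all $j$ is orthogonal to all $v_j$.*

(b) *Let $K$ be the union of the positively dependent subsets of $I$. There is an $s$ with $s\cdot v_j=0$ for $j\in K$ and $s\cdot v_j>0$ for $j\in I\setminus K$.*

(c) *A positively dependent family is a union of circuits. A circuit $C$ spans a space of dimension $|C|-1$.*

*Proof.* Part (a) is Stiemke's theorem.

If $j\notin K$, then $-v_j$ is outside the cone generated by the family. Farkas' lemma gives a vector whose products with all $v_i$ are nonnegative, and whose product with $v_j$ is positive. Adding these vectors and using (a) proves (b).

For (c), the circuits are the supports of the extreme rays of the cone $\{\alpha\ge0:\sum\alpha_jv_j=0\}$. The linear relation on a circuit is unique up to scale, because a second relation could be used to cancel a coefficient. □

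A polynomial $f$ is *$L$-invariant*, for a subspace $L$, if $f(x+s)=f(x)$ for all $x$ and all $s\in L$. Equivalently, the derivative $\partial_sf$ is the zero polynomial for all $s\in L$. Every factor of a nonzero $L$-invariant polynomial is $L$-invariant, as one sees by comparing degrees in $t$ after substituting $x+ts$.

We use three standard facts of real algebraic geometry [2].

- The common real zeros of two coprime polynomials form a set of dimension at most $n-2$, which is empty if $n=1$.
- An algebraic set of dimension at most $n-2$ is nowhere dense and does not disconnect any open ball.
- A bounded continuous semialgebraic function on $(0,\infty)$ has a limit at $\infty$.

## 3. EXAMPLES AND PROPERTIES OF THE THIN FRAME

A set $J\subseteq[q]$ is *thin* if $1\le|J|\le r(J)$. This depends only on the coefficient matrices. We say that $J$ is positively dependent, or a circuit, *at* $x\in\mathcal R_J$ if $(\mathbf F^{(j)}(x))_{j\in J}$ has that property. The *thin frame* is

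$$\mathcal T=\{x\in\mathcal R:\text{ some thin set is positively dependent at }x\}.$$

Clearly $\mathcal T\subseteq\mathcal F$.

**Example 3.1.** The constraints of [8, Example 5.1] are

$$1+x_1>0,\qquad 1-x_1>0,\qquad 1+x_2>0,\qquad \begin{bmatrix}1+x_1&x_2\\x_2&1-x_1\end{bmatrix}\succ0 .$$

Here $\mathcal R$ is the open unit disk and $\mathcal W$ is its open upper half. The first two forces are opposite everywhere, so $\mathcal F=\mathcal R$. However, $r(\{1,2\})=1$, so this pair is not thin. The thin frame consists only of the horizontal diameter and the upper vertical radius.

We now show that the thin frame is always small.

**Lemma 3.1.** *Let $J$ be positively dependent at $x\in\mathcal R_J$, and suppose that $J$ contains no thin circuit at $x$. Then the forces $\mathbf F^{(j)}(x)$, $j\in J$, span $L_J^\perp$, and $J$ is not thin.*

*Proof.* The forces of a circuit $C\subseteq J$ lie in $L_C^\perp$ and span a space of dimension $|C|-1\ge r(C)$. They therefore span $L_C^\perp$. Summing over the circuits, which cover $J$, gives $L_J^\perp$. The forces of $J$ are linearly dependent, so $|J|>r(J)$. □

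**Lemma 3.2.** *If a thin set $C$ is a circuit at some $y\in\mathcal R_C$, then some $|C|\times|C|$ minor of the matrix $[\nabla p_j]_{j\in C}$ is a nonzero polynomial.*

*Proof.* Suppose that all these minors vanish identically. The matrix $[\mathbf F^{(j)}(x)]_{j\in C}$ has rank $|C|-1$ at $y$, and hence has this rank for all $x$ near $y$. Its kernel is then a line depending continuously on $x$. Consequently $C$ is positively dependent at all $x$ near $y$.

Since $|C|-1<r(C)$, some nonzero $s\in L_C^\perp$ is orthogonal to the forces of $C$ at $y$. By Lemma 2.1, for small $t>0$ we have $s\cdot\mathbf F^{(j)}(y-ts)\ge0$ for all $j\in C$. The inequality is strict for some $j$, because $s\notin L_C$. This contradicts positive dependence at $y-ts$. □

For each thin $C$ that has a nonzero minor of this kind, fix one and call it $P_C$. It is $L_C$-invariant, and it vanishes wherever $C$ is a circuit. Put

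$$P=\prod_{j=1}^qp_j\prod_CP_C,\qquad \mathcal Z=\{x\in\mathbb R^n:P(x)=0\},\qquad m=\sum_jm_j .$$

**Proposition 3.3.** *We have $\mathcal T\cup\partial\mathcal R\subseteq\mathcal Z$. The polynomial $P$ is nonzero and has degree at most*

$$m+(m-q)\sum_{k=0}^{n-1}\binom{q-1}{k}.$$

*In particular, $\mathcal T\cup\partial\mathcal R$ is nowhere dense and has measure zero.*

*Proof.* At a point of $\partial\mathcal R$ some $p_j$ vanishes. At a point of $\mathcal T$ some $P_C$ vanishes, by Lemmas 3.1 and 3.2. Every factor of $P$ is a nonzero polynomial. Finally, $\deg P_C\le\sum_{j\in C}(m_j-1)$, and each $j$ belongs to $\sum_{k<n}\binom{q-1}{k}$ sets of size at most $n$. □

Next we remove the exceptional points of $\mathcal Z$. Let $g_1,\dots,g_\ell$ be the pairwise nonproportional real irreducible factors of $P$. Let $\mathcal S$ be the union of the following sets:

- the sets $\{g_a=g_b=0\}$, for $a\ne b$;
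- for each $a$, and each $J\subseteq[q]$ such that $g_a$ is not $L_J$-invariant, one set $\{g_a=\partial_sg_a=0\}$, where $s\in L_J$ is chosen with $\partial_sg_a\not\equiv0$. The case $J=\emptyset$ is included.

Each set is defined by two coprime polynomials, so $\mathcal S$ is algebraic of dimension at most $n-2$. At $y\in\mathcal Z\setminus\mathcal S$ exactly one factor $g$ vanishes, and

$$\nabla g(y)\perp L_J\quad\Longrightarrow\quad g\text{ is }L_J\text{-invariant}. \tag{3.1}$$

Taking $J=\emptyset$ shows that $\nabla g(y)\ne0$.

A point $y$ is *regular* if $y\in\mathcal R$ or $y\in\partial\mathcal R\setminus\mathcal S$. At a regular point we fix a factorization

$$p_j=p^{k_j}h_j,\qquad j\in[q],$$

as follows. If $y\in\mathcal R$, take $p=1$, $k_j=0$ and $h_j=p_j$. If $y\in\partial\mathcal R$, let $p$ be the irreducible factor of $P$ which vanishes at $y$, and let $k_j$ be its multiplicity in $p_j$. Some $p_j$ vanishes at $y$, so $p$ divides that $p_j$ and has no zero in $\mathcal R$. Choose its sign so that $p>0$ on $\mathcal R$.

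In both cases $h_j>0$ on $\mathcal R$ and $h_j(y)\ne0$, so $h_j(y)>0$. Write

$$I=\{j:k_j=0\}=\{j:A^{(j)}(y)\succ0\},\qquad \psi_j=-\log h_j,\qquad \mathbf G^{(j)}=\nabla h_j/h_j .$$

On $\mathcal R$ we then have

$$\phi_j=\psi_j-k_j\log p,\qquad \mathbf F^{(j)}=\mathbf G^{(j)}+k_j\frac{\nabla p}{p}. \tag{3.2}$$

**Lemma 3.4.** *Let $y$ be regular. There is an open ball $B$ centered at $y$, on which all $h_j$ are positive, such that the following hold.*

(a) *$B\cap\{p>0\}\subseteq\mathcal R$ and $B\cap\{p\ge0\}\subseteq\overline{\mathcal R}$. Also $(x-y)\cdot\nabla p(y)\ge0$ for all $x\in\overline{\mathcal R}$.*

(b) *Suppose that $p$ is $L$-invariant and $s\in L$. If $s\in L_j$, then $\psi_j$ is constant along $s$. If $s\notin L_j$, then $s^T\nabla^2\psi_j\,s>0$ on $(y+L)\cap B$.*

*Proof.* If $y\in\mathcal R$, take $B\subseteq\mathcal R$ and use Lemma 2.1. Now let $y\in\partial\mathcal R$.

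(a) Since $\nabla p(y)\ne0$, there is a neighborhood $V$ of $y$ on which all $h_j$ are positive, such that $V\cap\{p>0\}$ is connected and is dense in $V\cap\{p\ge0\}$. The set $V\cap\{p>0\}$ meets $\mathcal R$. It misses $\partial\mathcal R$, because no $p_j$ vanishes on it. Hence it lies in $\mathcal R$, and any ball $B\subseteq V$ centered at $y$ will do. The last inequality holds because $p(y)=0$ and $p\ge0$ on the segment from $y$ to $x$.

(b) If $s\in L_j$, then $p_j$ is invariant along $s$, and so is its factor $h_j$. For every $s\in L$, (3.2) and (2.1) give

$$s^T\nabla^2\psi_j\,s=s^T\nabla^2\phi_j\,s\ge c\|D^{(j)}(s)\|_F^2\quad\text{on }\mathcal R .$$

By continuity, the lower bound for $\psi_j$ holds on $B\cap\overline{\mathcal R}$. This set contains $(y+L)\cap B$ by (a), since $p=0$ on $y+L$. □

## 4. REPELLING PATHS AND REPELLING LIMITS

For $J\subseteq[q]$ and $\omega\in\mathbb R_+^q$, let $\omega^J(\mu)$ be obtained from $\omega$ by multiplying the entries indexed by $J$ by $\mu$. As in [3] and [8], the *repelling path* and the *repelling limit* are

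$$x^{(J)}_\omega(\mu)=x_{ac}(\omega^J(\mu)),\qquad x^{(J)}_\omega(\infty)=\lim_{\mu\to\infty}x^{(J)}_\omega(\mu).$$

The limit exists because the path is bounded, continuous and semialgebraic. This is the usual argument for central paths; see [6], and [11] for a recent version with matrix weights.

Let $\Lambda$ be the set of all $x^{(J)}_\omega(\infty)$ with $J$ thin and $\omega\in\mathbb R^q_+$.

**Lemma 4.1.** *If $x_\omega^{(J)}(\infty)\in\mathcal R$ and $J\neq\emptyset$, then $J$ is positively dependent at this point. Consequently*

$$\Lambda\subseteq\overline{\mathcal W}\cap(\mathcal T\cup\partial\mathcal R)\subseteq\overline{\mathcal W}\cap\mathcal Z .$$

*Proof.* Divide the equation $\sum_j\omega^J(\mu)_j\mathbf F^{(j)}=0$ by $\mu$ and pass to the limit. Then apply Proposition 3.3. □

The next three examples show that sets of size exactly $n$ do not suffice.

**Example 4.1.** Fix $1\le k\le n$ and take the $q=n+1$ constraints

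$$A^{(j)}=x_j\quad(j\le k),\qquad A^{(j)}=1-x_j\quad(k<j\le n),$$

$$A^{(n+1)}=\operatorname{diag}(1-x_1-\dots-x_k,\ x_{k+1},\dots,x_n).$$

Then $\mathcal R$ is the product of an open simplex and an open cube. The center $x=x_{ac}(\omega)$ is given by

$$x_j=\frac{\omega_j}{\omega_{n+1}+\omega_1+\dots+\omega_k}\quad(j\le k),\qquad x_j=\frac{\omega_{n+1}}{\omega_{n+1}+\omega_j}\quad(k<j\le n).$$

Every point of $\mathcal R$ has this form, so $\mathcal W=\mathcal R$. Let $\Gamma$ be the relative interior of the facet $x_1+\dots+x_k=1$. It consists of infeasible boundary points of $\mathcal W$.

Let $J\ne\{1,\dots,k\}$ be a nonempty proper subset of $[q]$, and let $\mu\to\infty$. There are three cases.

- If $n+1\in J$, choose $j\notin J$. Then $x_j\to0$ if $j\le k$, and $x_j\to1$ if $j>k$.
- If $n+1\notin J$ and $J$ contains some $j>k$, then $x_j\to0$.
- If $J\subsetneq\{1,\dots,k\}$, then $x_j\to0$ for $j\in\{1,\dots,k\}\setminus J$.

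All these limits lie in the union of the other closed facets, which is disjoint from $\Gamma$. Thus $\{1,\dots,k\}$ is the only nonempty proper set whose repelling limits can approach a point of $\Gamma$. It satisfies $|J|=r(J)=k$.

Every size from $1$ to $n$ can therefore be needed. For $k<n$, the WF algorithm misses a whole facet as $\mu\to\infty$. This disproves the suspicion stated in [8, Section 5] for every $n\ge2$.

**Example 4.2.** The failure also occurs for linear inequalities. Let $\mathcal R=\mathcal W\subset\mathbb R^4$ be the product of two open triangles, with the six barycentric coordinates as constraints. In each triangle, the coordinates of the center are proportional to the weights. A set of four constraints splits as $3+1$ or $2+2$, and in either case two coordinates tend to zero. The relative interiors of all six facets are missed.

**Example 4.3.** Feasible boundary points can be missed as well. In $\mathbb R^2$, take

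$$\operatorname{diag}(1-x_2,\,1+x_2)\succ0,\qquad 2+x_2+x_1>0,\qquad 2+x_2-x_1>0 .$$

The forces are positive multiples of $(0,-x_2)$, $(1,1)$ and $(-1,1)$, so $\mathcal W=\mathcal R\cap\{x_2>0\}$. No pair of forces is ever positively dependent. By Lemma 4.1, all repelling limits with $|J|=2$ lie in $\partial\mathcal R$. They do not approach any point of the boundary segment $\{x_2=0,\ |x_1|<2\}$.

The usual duality gap estimate shows how quickly a thin repelling path approaches $\mathcal T\cup\partial\mathcal R$.

**Proposition 4.2.** *Let $J$ be thin and $\omega\in\mathbb R_+^q$. Let $\kappa>0$ be the minimum of $c\sum_{j\in J}\omega_j\|D^{(j)}(s)\|_F^2$ over unit vectors $s\in L_J^\perp$, with $c$ as in (2.1). Then, for every $\mu>0$,*

$$\operatorname{dist}\big(x_\omega^{(J)}(\mu),\,\mathcal T\cup\partial\mathcal R\big)^2\le\frac1{\kappa\mu}\sum_{j\notin J}\omega_jm_j .$$

*Proof.* Put $x=x^{(J)}_\omega(\mu)$ and $f=\sum_{j\in J}\omega_j\phi_j$. Let $\hat x$ maximize $\prod_{j\in J}p_j^{\omega_j}$ over $\overline{\mathcal R}$. Then $\hat x\in\mathcal R_J$ and $\nabla f(\hat x)\cdot(x-\hat x)\ge0$. Let $\pi$ be the orthogonal projection onto $L_J^\perp$. By (2.1),

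$$\kappa\mu|\pi(x-\hat x)|^2\le\mu\nabla f(x)\cdot(x-\hat x)=\sum_{j\notin J}\omega_j\Big(m_j-\operatorname{tr}\big(A^{(j)}(x)^{-1}A^{(j)}(\hat x)\big)\Big)\le\sum_{j\notin J}\omega_jm_j .$$

The point $x'=x-\pi(x-\hat x)$ lies in $\hat x+L_J$. If $x'\in\mathcal R$, it minimizes $f$ over $\mathcal R$, and so $x'\in\mathcal T$. Otherwise the segment from $x$ to $x'$ meets $\partial\mathcal R$. □

## 5. RECOVERING THE BOUNDARY OF $\mathcal W$ FROM THIN REPELLING LIMITS

We first characterize the regular points of $\partial\mathcal W$ and show that repelling limits of thin sets approach them. The main theorem then follows by a density argument.

Let $y$ be regular, with the notation of Section 3. A nonzero $s\in\mathbb R^n$ is a *blocking direction* at $y$ if every $j\in[q]$ satisfies at least one of the following:

- **(B1)** $s\in L_j$;
- **(B2)** $k_j>0$ and $s\cdot\nabla p(y)>0$;
- **(B3)** $s\cdot\mathbf G^{(j)}(y)>0$, and $k_j\,\partial_sp$ is the zero polynomial.

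For $y\in\mathcal R$, this just says that each $j$ satisfies $s\in L_j$ or $s\cdot\mathbf F^{(j)}(y)>0$.

**Lemma 5.1.** *A regular point with a blocking direction does not belong to $\overline{\mathcal W}$.*

*Proof.* Let $x\in\mathcal R$ tend to $y$. By (3.2), the product $s\cdot\mathbf F^{(j)}(x)$ is zero under (B1), tends to $+\infty$ under (B2), and has a positive limit under (B3). Since $L_{[q]}=\{0\}$, some $j$ fails (B1). Hence the forces are not positively dependent at any $x\in\mathcal R$ near $y$. □

The forces at $y\in\mathcal R$ *positively span* $\mathbb R^n$ if no $s\ne0$ satisfies $s\cdot\mathbf F^{(j)}(y)\ge0$ for all $j$. The sufficiency in the next statement is [8, Theorem 2.6].

**Proposition 5.2.** *A point $y\in\mathcal R$ is interior to $\mathcal W$ if and only if its forces positively span $\mathbb R^n$. If they do not, then $y$ is a limit of points outside $\overline{\mathcal W}$.*

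*Proof.* By compactness of the unit sphere, positive spanning persists near $y$. It implies positive dependence by Lemma 2.2(a).

Conversely, suppose that $s\neq0$ and $s\cdot\mathbf F^{(j)}(y)\ge0$ for all $j$. By Lemma 2.1, $s$ is a blocking direction at $y-ts$ for all small $t>0$. Now apply Lemma 5.1. □

The following lemma selects the thin set.

**Lemma 5.3.** *Let $y\notin\operatorname{int}\mathcal W$ be a regular point with no blocking direction. Then there are a thin set $J\subseteq I$, a vector $\alpha\in\mathbb R_+^J$ and a number $\lambda\ge0$ such that $p$ is $L_J$-invariant and*

$$\sum_{j\in J}\alpha_j\mathbf F^{(j)}(y)+\lambda\nabla p(y)=0 . \tag{5.1}$$

*If $y\in\mathcal R$, then $J$ can be taken to be a circuit at $y$.*

*Proof.* *Case 1: some thin $J\subseteq I$ is a circuit at $y$.* Then (5.1) holds with $\lambda=0$. If $y\in\mathcal R$, then $p=1$ is invariant. If $y\in\partial\mathcal R$, then $P_J(y)=0$, and $p$ is the only irreducible factor of $P$ which vanishes at $y$. So $p$ divides the $L_J$-invariant polynomial $P_J$, and is itself $L_J$-invariant.

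*Case 2: $y\in\partial\mathcal R$, and $-\nabla p(y)$ lies in the cone generated by the $\mathbf F^{(j)}(y)$, $j\in I$.* By Carathéodory's theorem for cones, (5.1) holds with $\lambda=1$ and linearly independent forces. The set $J$ is nonempty because $\nabla p(y)\ne0$. Its forces lie in $L_J^\perp$, so $|J|\le r(J)$. Equation (5.1) also gives $\nabla p(y)\perp L_J$, and (3.1) shows that $p$ is $L_J$-invariant.

Suppose that neither case occurs. Then there is $s_0\ne0$ with $s_0\cdot\mathbf F^{(j)}(y)\ge0$ for all $j\in I$, and with $s_0\cdot\nabla p(y)>0$ if $y\in\partial\mathcal R$. This follows from Proposition 5.2 when $y\in\mathcal R$, and from Farkas' lemma when $y\in\partial\mathcal R$.

Let $K$ and $s_1$ be given by Lemma 2.2(b) for the forces indexed by $I$. Put $s=s_0+\varepsilon s_1$. For small $\varepsilon>0$ we have $s\ne0$, and $s\cdot\nabla p(y)>0$ if $y\in\partial\mathcal R$. Furthermore, $s\cdot\mathbf F^{(j)}(y)$ is nonnegative on $I$ and positive on $I\setminus K$.

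If $K$ is nonempty, it is positively dependent, so $s$ is orthogonal to its forces. Since Case 1 does not occur, Lemma 3.1 shows that these forces span $L_K^\perp$. Hence $s\in L_K$.

Thus (B1) holds on $K$, (B3) holds on $I\setminus K$, and (B2) holds outside $I$. So $s$ is a blocking direction, which is a contradiction. □

The large weights determine the limit up to a translation in $L_J$.

**Lemma 5.4.** *Let $y$, $J$ and $\alpha$ be as in Lemma 5.3. Suppose that $w^i\in\mathbb R^q_+$ converges to the vector which equals $\alpha$ on $J$ and $0$ elsewhere. Then every accumulation point $\bar x$ of $x^i=x_{ac}(w^i)$ lies in $y+L_J$.*

*Proof.* Choose $c_0$ with $\phi_j\ge-c_0$ on $\mathcal R$ for all $j$. For any $x\in\mathcal R$,

$$\sum_{j\in J}w^i_j\phi_j(x^i)\le\phi_{w^i}(x)+c_0\sum_{j\notin J}w_j^i .$$

Exponentiate, pass to the limit along a subsequence, and then let $x\to y$. This gives

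$$\prod_{j\in J}p_j(\bar x)^{\alpha_j}\ge\prod_{j\in J}p_j(y)^{\alpha_j}>0 .$$

Hence $\bar x\in\mathcal R_J$ and $f(\bar x)\le f(y)$, where $f=\sum_{j\in J}\alpha_j\phi_j$.

Put $s=\bar x-y$. By (5.1) and Lemma 3.4(a), $s\cdot\nabla f(y)=\lambda\,s\cdot\nabla p(y)\ge0$. If $s\notin L_J$, then $f$ is strictly convex on the segment from $y$ to $\bar x$, which forces $f(\bar x)>f(y)$. Therefore $s\in L_J$. □

The remaining weights control the position along $L_J$. The next lemma is a local form of the Arrow–Barankin–Blackwell principle [1], that efficient points of convex problems are limits of solutions of positively weighted problems. Write $\psi_\beta=\sum_j\beta_j\psi_j$.

**Lemma 5.5.** *Let $y$ be a regular point with no blocking direction, and let $p$ be $L$-invariant. Suppose that the closed ball of radius $3\rho>0$ about $y$ lies in $B$. Then there are $\beta\in\mathbb R_+^q$ and $z\in y+L$, with $|z-y|<\rho$, such that*

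$$\psi_\beta(z+v)>\psi_\beta(z)\qquad\text{for all }v\in L\text{ with }|v|=\rho . \tag{5.2}$$

*Proof.* If $L=\{0\}$, take $z=y$ and any $\beta$. Otherwise, let $s\in L$ with $|s|=\rho$.

Suppose that $\psi_j(y+s)\le\psi_j(y)$ for all $j$. The strict convexity in Lemma 3.4(b) then gives $s\cdot\mathbf G^{(j)}(y)>0$ whenever $s\notin L_j$. Since $\partial_sp\equiv0$, the direction $s$ is blocking, contrary to hypothesis. By compactness,

$$\delta:=\min_{s\in L,\ |s|=\rho}\ \max_j\big(\psi_j(y+s)-\psi_j(y)\big)>0 .$$

Choose $\tau>0$ with $e^{\tau\delta}>q$. On the closed ball of radius $\rho$ about $y$ in $y+L$, consider the function

$$x\longmapsto\sum_{j=1}^q\exp\big(\tau(\psi_j(x)-\psi_j(y))\big).$$

It equals $q$ at $y$ and exceeds $q$ on the bounding sphere. It therefore has a minimizer $z$ with $|z-y|<\rho$.

Put $\beta_j=\exp(\tau(\psi_j(z)-\psi_j(y)))$. Stationarity gives $\nabla\psi_\beta(z)\perp L$. By Lemma 3.4(b) and $L_{[q]}=\{0\}$, the function $\psi_\beta$ is strictly convex on $(y+L)\cap B$. This proves (5.2). □

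**Proposition 5.6.** *Let $y$ and $J$ be as in Lemma 5.3, and let $U$ be a neighborhood of $y$. There are a nonempty open set $\Omega\subseteq\mathbb R^q_+$ and a number $\mu_0$ such that $x^{(J)}_\omega(\mu)\in U$ whenever $\omega\in\Omega$ and $\mu_0\le\mu\le\infty$.*

*Proof.* Let $L=L_J$, and let $\pi$ be the orthogonal projection onto $L^\perp$. Choose $\rho>0$ so that the closed ball of radius $3\rho$ about $y$ lies in $B\cap U$. Take $\beta$ and $z$ from Lemma 5.5.

Let $\omega^0$ equal $\alpha$ on $J$ and $\beta$ elsewhere. For $j\in J$ the function $\psi_j$ is constant along $L$, so (5.2) holds with $\omega^0$ in place of $\beta$. By compactness, there are $\eta\in(0,\rho)$ and an open neighborhood $\Omega\subseteq\mathbb R_+^q$ of $\omega^0$ such that

$$\psi_\omega(z'+v)>\psi_\omega(z')\qquad(\omega\in\Omega,\ \ |z'-z|<\eta,\ \ v\in L,\ \ |v|=\rho). \tag{5.3}$$

After shrinking $\Omega$, there is $\mu_0$ such that

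$$\big|\pi\big(x^{(J)}_\omega(\mu)-y\big)\big|<\eta\qquad(\omega\in\Omega,\ \ \mu_0\le\mu<\infty).$$

Indeed, otherwise this would fail along sequences $\omega^i\to\omega^0$ and $\mu_i\to\infty$. That would contradict Lemma 5.4 for the weights $(\omega^i)^J(\mu_i)/\mu_i$.

Fix such $\omega$ and $\mu$, and put

$$x=x^{(J)}_\omega(\mu),\qquad z'=z+\pi(x-y),\qquad u=x-z' .$$

Then $|z'-z|<\eta$ and $u\in L$. Because $p$ is $L$-invariant, it takes the constant value $p(x)>0$ on $z'+L$. By Lemma 3.4(a), $z'+v\in\mathcal R$ for all $v\in L$ with $|v|\le\rho$.

On the convex set $(z'+L)\cap\mathcal R$, the polynomials $p$ and $p_j$, $j\in J$, are constant. By (3.2), the functions $\phi_{\omega^J(\mu)}$ and $\psi_\omega$ differ on this set by a constant. Hence $\psi_\omega$ is convex there and is minimized at $x$.

If $|u|\ge\rho$, the point $z'+\rho u/|u|$ lies on the segment from $z'$ to $x$. The value of $\psi_\omega$ at this point is then at most $\psi_\omega(z')$, contrary to (5.3). So $|u|<\rho$, and

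$$|x-y|\le|u|+|z'-z|+|z-y|<3\rho .$$

The limit as $\mu\to\infty$ lies in the closed ball of radius $3\rho$, and hence also in $U$. □

We can now decide whether a regular point is a boundary point.

**Theorem 5.7.** *A regular point belongs to $\overline{\mathcal W}$ if and only if it has no blocking direction. In particular:*

(a) *A point $y\in\mathcal R$ belongs to $\partial\mathcal W$ if and only if it has no blocking direction and its forces do not positively span $\mathbb R^n$. In that case some thin set is a circuit at $y$.*

(b) *A point $y\in\partial\mathcal R\setminus\mathcal S$ belongs to $\partial\mathcal W$ if and only if it has no blocking direction.*

*Consequently $\partial\mathcal W\subseteq\mathcal T\cup\partial\mathcal R\subseteq\mathcal Z$.*

*Proof.* One implication is Lemma 5.1. A regular point with no blocking direction either lies in $\operatorname{int}\mathcal W$, or is a limit of weighted analytic centers by Proposition 5.6. This proves the first assertion.

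Part (a) now follows from Proposition 5.2 and Lemma 5.3. Part (b) follows because $\mathcal W\subseteq\mathcal R$. The final inclusions follow from (a) and Proposition 3.3. □

**Remark 5.8.** Since $\mathcal T\subseteq\mathcal F$, part (a) contains [8, Theorem 5.8]. It replaces the frame by a set of measure zero, and it supplies a necessary and sufficient condition.

We come to our **main theorem**, which applies to all boundary points, regular or not.

**Theorem 5.9.** *Under Assumption 1, let $\Lambda$ be the set of repelling limits of thin sets. Then*

$$\partial\mathcal W=\overline{\Lambda\setminus\operatorname{int}\mathcal W}\qquad\text{and}\qquad\partial\mathcal W\subseteq\overline\Lambda\subseteq\overline{\mathcal W}\cap\mathcal Z . \tag{5.4}$$

*More precisely, let $U$ be an open set which meets $\partial\mathcal W$. There are a thin set $J$, a nonempty open set $\Omega\subseteq\mathbb R_+^q$ and a number $\mu_0$ such that, for every $\omega\in\Omega$,*

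$$x^{(J)}_\omega(\mu)\in U\ \text{ for all }\mu\ge\mu_0,\qquad x^{(J)}_\omega(\infty)\in U\cap\partial\mathcal W. \tag{5.5}$$

*Proof.* Lemma 4.1 gives $\overline\Lambda\subseteq\overline{\mathcal W}\cap\mathcal Z$, and hence $\Lambda\setminus\operatorname{int}\mathcal W\subseteq\partial\mathcal W$. So (5.4) follows from (5.5), and we may assume that $U$ is a ball.

We claim that there are a regular point $y\in\partial\mathcal W$ and an open set $V$, with $y\in V\subseteq U$, such that

$$V\cap\mathcal Z\cap\operatorname{int}\mathcal W=\emptyset . \tag{5.6}$$

Write $O=\operatorname{int}\mathcal W$ and $X=\mathbb R^n\setminus\overline{\mathcal W}$. If $U$ misses $O$, take any $y\in U\cap\mathcal W$ and $V=U$.

Suppose instead that $U$ meets $O$. It also meets $X$. Indeed, a feasible boundary point is a limit of points of $X$ by Proposition 5.2. An infeasible one is a limit of points outside the convex set $\overline{\mathcal R}$.

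By Theorem 5.7, $O\cup X$ contains the dense set $\mathbb R^n\setminus\mathcal Z$. Thus the closed sets $\overline O$ and $\overline X$ cover $\mathbb R^n$. The set $U\setminus\mathcal S$ is connected and meets both of them, so it contains a point $y\in\overline O\cap\overline X$. This point lies in $\partial\mathcal W\setminus\mathcal S$. It is therefore regular and belongs to $\mathcal Z\setminus\mathcal S$.

Near $y$, the set $\mathcal Z$ is the zero set of a single polynomial with nonzero gradient. Choose a neighborhood $V\subseteq U$ of $y$ such that $V\setminus\mathcal Z$ has exactly two components, each containing $V\cap\mathcal Z$ in its closure. Neither component meets $\partial\mathcal W$, so each lies in $O$ or in $X$. Since $V\cap X$ is open and nonempty, one of them lies in $X$. Hence $V\cap\mathcal Z\subseteq\overline X$, which proves (5.6).

By Lemma 5.1, $y$ has no blocking direction. Apply Lemma 5.3, and then Proposition 5.6 with the neighborhood $V$. We obtain a thin $J$, an open set $\Omega$ and a number $\mu_0$ for which the paths and their limits lie in $V$. By Lemma 4.1 the limits lie in $\overline{\mathcal W}\cap\mathcal Z$. By (5.6) they lie in $\partial\mathcal W$. □

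The rule $|J|=n$ of [8] is justified under an additional hypothesis. It holds, for instance, when $q\ge n$ and each LMI by itself defines a bounded set.

**Corollary 5.10.** *If $q\ge n$ and $L_j=\{0\}$ for every $j$, then the set $J$ in (5.5) can be chosen with $|J|=n$.*

*Proof.* Take $y$ and $V$ from the preceding proof, and $J$ and $\alpha$ from Lemma 5.3. Fix a closed ball in $V$ centered at $y$. Since $L_J=\{0\}$, Lemma 5.4 shows that $x_{ac}(w)$ lies in this ball for every positive $w$ sufficiently close to the vector $(\alpha,0)$.

Enlarge $J$ to a set $J'$ of size $n$, which is again thin. Let $\Omega$ consist of the positive weights which are close to $\alpha$ on $J$, small on $J'\setminus J$, and in $(1,2)$ elsewhere. For large $\mu$, the vectors $\omega^{J'}(\mu)/\mu$ are close to $(\alpha,0)$, uniformly on $\Omega$. The paths and their limits therefore lie in the ball. The limits lie in $\partial\mathcal W$ by Lemma 4.1 and (5.6). □

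The set $\Lambda$ also determines $\overline{\mathcal W}$ without any further test. This parallels the enclosure theorems for efficient sets in [14] and [12].

**Corollary 5.11.** *The set $\overline{\mathcal W}$ is the union of $\overline\Lambda$ and the bounded components of $\mathbb R^n\setminus\overline\Lambda$.*

*Proof.* We first show that every component of $X=\mathbb R^n\setminus\overline{\mathcal W}$ is unbounded.

Let $x\in X\cap\mathcal R$. By Theorem 5.7 it has a blocking direction $s$. Fix $t\ge0$, and let $x'\in\mathcal R$ be close to $x-ts$. Then $x'+ts\in\mathcal R$ is close to $x$, and Lemma 2.1 gives

$$s\cdot\mathbf F^{(j)}(x')\ge s\cdot\mathbf F^{(j)}(x'+ts)>0\qquad\text{whenever }s\notin L_j .$$

So $x'\notin\mathcal W$. It follows that the ray $\{x-ts:t\ge0\}$ lies in $X$. A component of $X$ which misses $\mathcal R$ is open, and so contains a point outside $\overline{\mathcal R}$. By convexity, it too contains a ray.

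By (5.4), each component of $\mathbb R^n\setminus\overline\Lambda$ lies either in $\operatorname{int}\mathcal W$ or in $X$. In the first case it is bounded. In the second case it contains a component of $X$, and is unbounded. Since $\overline\Lambda\subseteq\overline{\mathcal W}$, the result follows. □

Finally, we obtain a guarantee for the sampling procedure in the Appendix, assuming that the centers are computed exactly.

**Corollary 5.12.** *Choose $J$ uniformly among the thin sets and, independently, choose $\omega$ with independent standard exponential entries. For each $\varepsilon>0$ there are $M$, $\gamma>0$ and $\mu_0$ with the following property. For every $\mu\ge\mu_0$ and every $N$, with probability at least $1-Me^{-\gamma N}$, each point of $\partial\mathcal W$ is within $\varepsilon$ of one of $N$ independent samples of $x^{(J)}_\omega(\mu)$.*

*Proof.* Cover the compact set $\partial\mathcal W$ by $M$ open balls of radius $\varepsilon/2$ centered on it. Every nonempty open set of weights has positive probability. By (5.5), there are $\gamma>0$ and $\mu_0$ such that, for all $\mu\ge\mu_0$, a sample falls in any given one of these balls with probability at least $\gamma$. The probability that some ball is missed by all the samples is at most $M(1-\gamma)^N$. □

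## 6. CONCLUSION

The number of constraints needed to describe a part of $\partial\mathcal W$ is governed by the rank of those constraints. Using thin sets, we confined the feasible boundary to an algebraic hypersurface and characterized its points. We then recovered the whole boundary, including its infeasible part, from repelling limits. The rule $|J|=n$ can lose entire facets, although it is sufficient when $q\ge n$ and all $L_j$ are trivial.

Two questions remain. First, at points of $\partial\mathcal R\cap\mathcal S$, Theorem 5.9 describes $\partial\mathcal W$ by a closure, and we have no pointwise test like Theorem 5.7. Second, the constants $\gamma$ and $\mu_0$ in Corollary 5.12 come from compactness arguments. Bounds for them in terms of the data would give a complexity estimate for sampling the boundary.

## APPENDIX: THE THIN WF ALGORITHM

The procedure differs from the WF algorithm of [8] in the choice of $J$. The rank $r(J)$ is the dimension of the span of the vectors $\big((A_1^{(j)})_{ab},\dots,(A_n^{(j)})_{ab}\big)$, over all $j\in J$ and all matrix positions $(a,b)$.

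**Input:** a point of $\mathcal R$, a sample size $N$ and a large parameter $\mu$.

Repeat $N$ times:

1. Draw $J$ uniformly from the nonempty subsets of $[q]$ of size at most $n$. Redraw until $|J|\le r(J)$.
2. Draw independent standard exponential weights $\omega_1,\dots,\omega_q$.
3. Multiply $\omega_j$ by $\mu$ for each $j\in J$.
4. Compute and output the center for these weights, for example by the Newton iteration of [8].
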